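# Exponential Moments Double the Rate of Slowly Annealed Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without isoperimetry, the known KL bounds for Slowly Annealed Langevin Dynamics (SALD) decay like $1/r$ in the slowdown $r$ and lead to $O(\varepsilon^{-6})$ iterations. Nitanda, Bu, Lyu and Veeravalli state such bounds in terms of the $\alpha$-complexity, an exponential moment of the velocity that replaces the Wasserstein action. We ask whether this stronger moment gives a faster rate, and show that it doubles the exponent. On any smooth sub-Gaussian path, an exponential moment of the minimal correction field gives $\chi^2$ error $\tilde O(r^{-2})$ for both SALD and Velocity-Aware SALD. The constants are polynomial and no functional inequality is assumed. The unmodified Euler scheme then needs $\tilde O(\varepsilon^{-2})$ iterations, which is optimal for it. In contrast, no polynomial moment improves on $1/r$, and neither does a bounded velocity field that is not minimal.

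## 1 Introduction

Annealed Langevin samplers follow a path $(\pi_t)$ from an easy distribution to a hard one. They are useful for multimodal targets, whose log-Sobolev and Poincaré constants are exponentially small. Guarantees for them should therefore not depend on these constants.

Guo, Tao and Chen [2] gave such a guarantee. If the path has Wasserstein action $\mathcal A$ and is traversed in time $r$, the forward KL error is at most $\mathcal A/(4r)$. After discretization, KL error $\varepsilon^2$ costs $\tilde O(\varepsilon^{-6})$ iterations. Nitanda et al. [1] obtained the same orders in reverse KL and allowed a mismatched initialization. They also introduced Velocity-Aware SALD (VA-SALD) for guided generation. Faster rates are known with constants that depend on a spectral gap [4], or for underdamped dynamics under strong convexity [5].

In [1], the second moment of the velocity $v_t$ is replaced by
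$$\mathfrak E_\alpha(\pi_t,v_t)=\alpha^{-1}\log \mathbb E_{\pi_t}e^{\alpha|v_t|^2}.$$
This quantity arises from a change of measure in the proof, and the resulting rate is the one the action already gives. Is the exponential moment only a device of that proof, or does it make the sampler converge faster?

It makes the sampler faster, for the following reason. The minimal velocity is a gradient $\nabla\psi_t$, and the error of the sampler is governed by the variance of $\psi_t$. A second moment of $\nabla\psi_t$ controls that variance only through a Poincaré constant, because $\psi_t$ can jump across a barrier of low density at little cost. But a smooth potential has barriers of only polynomial height, so an exponential moment detects the jump.

Our results are as follows.

- We prove a Poincaré-type inequality with a polynomial constant for every log-smooth sub-Gaussian measure (Proposition 1). From it we derive $\chi^2$ error $\tilde O(r^{-2})$ for SALD and VA-SALD on general paths (Theorem 1). No time regularity of the correction field is needed.
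- We reduce the iteration complexity of the Euler scheme from $\varepsilon^{-6}$ to $\tilde O(\varepsilon^{-2})$, without bounds on third derivatives (Theorem 2). This exponent is sharp for the scheme (Proposition 2).
- For every finite $p$, an $L^p$ bound on the minimal velocity leaves the rate at $1/r$, even if the path also has a bounded velocity field (Theorem 3).

## 2 Problem Setup and Methods

Throughout, $C$ denotes an absolute constant, $\asymp$ means equality up to such constants, and $\mu(F)=\int F\,d\mu$. The sub-Gaussian norm of a random vector is
$$\|Y\|_{\rm sg}=\inf\{a>0:\mathbb Ee^{|Y|^2/a^2}\le2\}.$$
It satisfies $\|Y\|_2\le\|Y\|_{\rm sg}$ and $\|Y\|_p\le C\sqrt p\,\|Y\|_{\rm sg}$.

### 2.1 SALD and Velocity-Aware SALD

Let $\pi_t=e^{-V_t}$, $t\in[0,1]$, be probability densities on $\mathbb R^d$, and let $c_t$ be a reference vector field. We take $V$ and $c$ to be $C^\infty$ in $(t,x)$. For $r\ge1$, set $\tilde\pi_s=\pi_{s/r}$ and $b_s=-\nabla V_{s/r}+r^{-1}c_{s/r}$.

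**Continuous-time dynamics.** VA-SALD with linear slowdown is
$$dX_s=b_s(X_s)\,ds+\sqrt2\,dW_s,\qquad s\in[0,r],\qquad \rho_s=\mathrm{Law}(X_s).\tag{1}$$
SALD is the case $c=0$. In guided generation, $\pi_t\propto p_te^{-f_t}$ and $c_t$ is built from the pretrained velocity. A general noise level $\sigma_t>0$, as in [1], reduces to (1) by taking the schedule $\dot t=\sigma_t^2/(2r)$ and changing the clock.

**Discrete-time implementation.** With $s_k=k\eta$ and $K=r/\eta\in\mathbb N$,
$$X^\eta_{k+1}=X^\eta_k+\eta\,b_{s_k}(X^\eta_k)+\sqrt{2\eta}\,\xi_k,\qquad \rho_k^\eta=\mathrm{Law}(X_k^\eta),\tag{2}$$
where $X_0^\eta\sim\rho_0$ and the $\xi_k$ are independent standard Gaussians.

A *correction field* is a solution $m_t$ of
$$\partial_t\pi_t+\nabla\cdot\big(\pi_t(c_t+m_t)\big)=0.\tag{3}$$
From now on, $m_t$ is the solution of least $L^2(\pi_t)$ norm, taken jointly measurable in $(t,x)$. It is orthogonal to all $\pi_t$-divergence-free fields, so it lies in the closure of $\nabla C_c^\infty$. Hence $m_t=\nabla\psi_t$ for some $\psi_t\in H^1_{\rm loc}$. For SALD, this is the minimal velocity used in [1, 2].

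### 2.2 Assumptions

**Assumption 1.** There are $\beta,R\ge1$ such that, for all $t$ and $x$,
$$\|\nabla^2V_t\|_{\rm op},\ \|\nabla c_t\|_{\rm op}\le\beta,\qquad |c_t|,\ |\partial_tc_t|,\ |\partial_t\nabla V_t|\le\beta(1+|x|),$$
and $\|X\|_{\rm sg}\le R$ for $X\sim\pi_t$.

**Assumption 2.** There is $M>0$ such that $\|m_t(X)\|_{\rm sg}\le M$ for $X\sim\pi_t$ and all $t$.

These are the discrete-time hypotheses of [1], with constants uniform in $t$, time regularity measured in $t$, and the linear growth weight that [1] verifies in its Appendix F. By Jensen's inequality, Assumption 2 holds with
$$M^2=\max\Big\{\alpha^{-1},\ \sup_t\mathfrak E_\alpha(\pi_t,m_t)/\log2\Big\}.$$

**Example 1.** Any sub-Gaussian correction field that is a gradient is the minimal one, by Proposition 1 and the density of $C_c^\infty$ in $H^1(\pi_t)$. This often gives $M$ directly.

- For SALD on a displacement interpolation, $M=2R$ works.
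- For $Z$ standard Gaussian and independent of $Y$, the path $\mathrm{Law}(a_tY+\lambda_tZ)$ has the gradient velocity $\frac{\dot a}{a}x+\lambda^2(\frac{\dot a}a-\frac{\dot\lambda}\lambda)\nabla\log\pi_t$.
- Take a variance-preserving model of a Gaussian mixture with a common isotropic covariance and means of equal norm, guided by a multiple of $|x|^2$. The guided path has the preceding form, and both reference fields of [1] are gradients. So $m_t$ is a gradient of linear growth, although the Poincaré constant can be exponentially small.

## 3 Convergence Analysis of SALD and Velocity-Aware SALD

The analysis starts from the following inequality.

**Proposition 1.** Let $\pi=e^{-V}$ satisfy $\|\nabla^2V\|_{\rm op}\le\beta$, and let $\|X\|_{\rm sg}\le R$ for $X\sim\pi$. Then every $\psi\in H^1_{\rm loc}$ satisfies
$$\mathrm{Var}_\pi(\psi)\le C\beta R^4\,\|\nabla\psi(X)\|_{\rm sg}^2 .$$

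Let $C^{\rm PI}_t\ge0$ be measurable constants with $C_t^{\rm PI}\,\mathrm{Var}_{\pi_t}(F)\le\pi_t(|\nabla F|^2)$ for all $F$. The choice $C_t^{\rm PI}=0$ is allowed, since these constants affect only the initialization error. Assume that $H=\|\rho_0/\pi_0\|_{L^4(\pi_0)}$ is finite, and put
$$\Lambda=\int_0^1C_t^{\rm PI}dt,\qquad \ell=\log\big(3\beta rH(1+M^{-1})\big),\qquad B=\beta+(1+M^2)\ell .$$
Below, $C_0$ is a sufficiently large absolute constant.

**Continuous-time VA-SALD.**

**Theorem 1.** Under Assumptions 1 and 2, if $r\ge C_0B$, then
$$\mathrm{KL}(\rho_r\|\pi_1)\le\chi^2(\rho_r\|\pi_1)\le Ce^{-r\Lambda}\chi^2(\rho_0\|\pi_0)+C\,\frac{\beta R^4M^2B}{r^2}.$$

Two features of the bounds in [1] carry over. Easy intermediate targets erase the initialization error, and the tracking error vanishes with the guide-induced correction.

**Comparison with path-space and entropy arguments.** The path-space divergence computed in [2] equals $\mathcal A/(4r)$, so that method cannot give a faster rate. The entropy argument of [1] accumulates the same quantity. We instead test the error against a solution $g_s$ of the backward equation. With $L_s=\Delta-\nabla V_{s/r}\cdot\nabla$, the tracking error is
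$$\frac1r\int_0^r\tilde\pi_s(\nabla\psi\cdot\nabla g_s)\,ds=-\frac1r\int_0^r\tilde\pi_s(\psi\,L_sg_s)\,ds .$$
The integral of $\|\nabla g_s\|$ can be of order $\sqrt r$, which gives the old rate. We show that the integral of $\|L_sg_s\|$, outside a short final window, grows only like $\sqrt{\log r}$. Proposition 1 then bounds $\psi$.

**Discrete-time VA-SALD.**

**Theorem 2.** Under the hypotheses of Theorem 1, if also $\eta\le(C_0\beta^3R^2\ell r)^{-1}$, then
$$\chi^2(\rho_K^\eta\|\pi_1)\le Ce^{-r\Lambda}\chi^2(\rho_0\|\pi_0)+C\,\frac{(1+\beta R^4M^2)B}{r^2}.$$

At step sizes of order $1/r$, the discretization term $r\eta$ in [1, 2] does not even tend to zero. The improvement comes from the fact that the leading Euler error is also a gradient, so the same argument applies to it.

Consequently, $\mathrm{KL}(\rho_K^\eta\|\pi_1)\le\varepsilon^2$ is reached with
$$K=\tilde O\left(\beta^3R^2\left[\frac{(1+\beta R^4M^2)(\beta+M^2)}{\varepsilon^2}+(\beta+M^2)^2+\frac1{\Lambda^2}\right]\right).\tag{4}$$
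Here $\tilde O$ hides powers of logarithms, including $\log H$. The dimension is accounted for through $d\le\beta R^2$. If $\rho_0=\pi_0$, the term $\Lambda^{-2}$ is absent, and (4) also holds for the forward divergence $\mathrm{KL}(\pi_1\|\rho_K^\eta)$ studied in [2]; see Appendix D.4.

## 4 Lower Bounds

The dependence on $\varepsilon$ in (4) is optimal for the scheme (2), up to logarithms. A Gaussian computation shows this.

**Proposition 2.** Let $\pi_t=\mathcal N(t,1)$, $c=0$ and $\rho_0=\pi_0$. For small $\varepsilon$, the bound $\mathrm{KL}(\rho_K^\eta\|\pi_1)\le\varepsilon^2$ forces $r\ge1/(C\varepsilon)$ and $K\ge1/(C\varepsilon^2)$.

One might expect $L^p$ moments of the velocity to give rates between $r^{-1}$ and $r^{-2}$. They do not.

**Theorem 3.** Fix $p\in[2,\infty)$. For every sufficiently large $n$, there are a path on $\mathbb R^{2n}$ and a time $r\ge2^n$ with the following properties.

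1. Assumption 1 holds with $c=0$, $\beta\le Cn^3$ and $R\le Cn^{3/2}$.
2. The path has a velocity field $u_t$ with $|u_t|\le C$ everywhere.
3. The minimal velocity satisfies $\sup_t\|m_t\|_{L^p(\pi_t)}\le Cpn^{3/2}$.
4. SALD started from $\pi_0$ and run for time $r$, with any smooth increasing schedule, satisfies
$$\min\{\mathrm{KL}(\rho_r\|\pi_1),\ \mathrm{KL}(\pi_1\|\rho_r)\}\ge\frac1{Cr}.$$

All the parameters in items 1–3 are polylogarithmic in $r$. Hence no bound of the form $\mathrm{poly}(d,\beta,R,\sup_t\|m_t\|_p)\,r^{-1-\delta}$ holds for any $\delta>0$. By item 2, Theorem 1 also fails if $m_t$ is replaced by an arbitrary correction field. The proofs in [1] work for any correction field, and in that generality their rate is sharp.

## Conclusion and Discussion

An exponential moment of the minimal correction field improves the error of slow annealing from $r^{-1}$ to $\tilde O(r^{-2})$, while no fixed polynomial moment changes the exponent. Under that moment, the Euler scheme has the same dependence on accuracy for a multimodal path as for a translating Gaussian.

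We have not optimized the polynomial factors. When $\beta\asymp1$ and $R^2\asymp M^2\asymp d$, (4) gives $\tilde O(d^5\varepsilon^{-2})$, against $\tilde O(d^3\varepsilon^{-6})$ in [2]. The gain then begins at $\varepsilon\approx d^{-1/2}$. We also need a stronger initialization than the finite KL divergence assumed in [1]. As in [1], scores are exact, and $M$ can be exponentially large when a guide moves mass between separated modes.

## References

[1] A. Nitanda, D. Bu, Y. Lyu, T. Veeravalli. Slowly annealed Langevin dynamics: theory and applications to training-free guided generation. arXiv:2605.07950.

[2] W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. ICLR, 2025.

[3] P. Cordero-Encinar, O. D. Akyildiz, A. B. Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. Preprint, 2025.

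[4] P. Halmos, B. Hanin. The score Hamiltonian: mapping diffusion to adiabatic transport. arXiv:2606.05217.

[5] L. Nagler, A. Falk, A. Habring. Annealed underdamped Langevin dynamics. arXiv:2609.32446.

[6] A. Habring, M. Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349.

[7] Y. Xin, J. Zhan, Z. Zhang. Rényi tracking bounds for Langevin dynamics with moving targets. arXiv:2609.17577.

[8] J. E. Avron, M. Fraas, G. M. Graf, P. Grech. Adiabatic theorems for generators of contracting evolutions. Comm. Math. Phys., 2012.

[9] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., 1990.

[10] B. Leimkuhler, C. Matthews, M. V. Tretyakov. On the long-time integration of stochastic gradient systems. Proc. R. Soc. A, 2014.

[11] F. Pedrotti, P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

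[12] J.-L. Lions. *Équations différentielles opérationnelles et problèmes aux limites*. Springer, 1961.

[13] M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal., 2001.

[14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[15] M. Arnaudon, M. Bonnefont, A. Joulin. Intertwinings and generalized Brascamp–Lieb inequalities. Rev. Mat. Iberoam., 2018.

[16] K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. J. Funct. Anal., 1994.

[17] D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. Electron. J. Probab., 2016.

---

# Appendix

## A Other Related Work

**Annealed Langevin.** The closest works are [1, 2], together with [3], which applies the method of [2] to diffusion paths. The bounds in [6, 7] assume log-Sobolev inequalities along the whole path. Nagler et al. [5] reach $\tilde O(\varepsilon^{-2})$ iterations in total variation with underdamped dynamics, assuming strong convexity. The reference process in Lemma 4 below is taken from [2].

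**Adiabatic theorems.** With a spectral gap, a lag of order $1/r$ described by a Poisson equation is classical; see [8], which also treats gapless generators qualitatively. Halmos and Hanin [4] prove a non-asymptotic $\chi^2$ bound of order $r^{-2}$ for annealed Langevin dynamics. Both its constant and its range of validity depend on the gap. Theorem 1 removes both dependences.

**Techniques.** Analyzing weak errors through the backward equation goes back to [9]. The special structure of the leading error for smooth gradient systems is used in [10]. A first-order Wasserstein bias for a fixed strongly convex potential, without third derivatives, is proved in [11]. The second estimate of Lemma 5 is a weighted form of Lions' maximal regularity argument [12]. Proposition 1 adapts the classical segment proof of the Poincaré inequality on convex sets. It is related in spirit to weak Poincaré inequalities [13].

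## B Auxiliary Lemmas

We use four standard facts. In the first two, $\pi=e^{-V}$ with $\|\nabla^2V\|_{\rm op}\le\beta$, $L=\Delta-\nabla V\cdot\nabla$, $P_u=e^{uL}$, and norms are in $L^2(\pi)$.

- **(F1) Bochner's inequality [14].** If $g$ is smooth and bounded, with bounded first and second derivatives, then $\|\nabla^2g\|^2\le\|Lg\|^2+\beta\|\nabla g\|^2$. Matrices carry the Frobenius norm here.
- **(F2) Intertwining [15].** The semigroup $\vec P_u=e^{u(L-\nabla^2V)}$ on vector fields has norm at most $e^{\beta u}$, and $\nabla P_uF=\vec P_u\nabla F$ for $F\in H^1(\pi)$.
- **(F3) Gradient bound [16].** For a diffusion with noise $\sqrt2\,dW$ and smooth $2\beta$-Lipschitz drift, the transition operators satisfy $|\nabla P_{s,s+u}F|\le Cu^{-1/2}(P_{s,s+u}F^2)^{1/2}$ for $0<u\le1/\beta$.
- **(F4) Superposition [17, Theorem 2.5].** Suppose a weakly continuous curve of probability measures solves a Fokker–Planck equation with noise $\sqrt2\,dW$ and a drift integrable along the curve. Then the corresponding SDE has a weak solution with these marginals.

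**Lemma 1.** Under Assumption 1,
$$\pi_t(|\nabla V_t|^4)\le3\beta^2d^2,\qquad d\le\beta R^2,\qquad C_t^{\rm PI}\le\beta,$$
$$|\nabla V_t(x)|\le\beta(R+|x|),\qquad|\partial_tV_t(x)|\le C\beta(R^2+|x|^2).$$

*Proof.* Integration by parts gives $\pi((\partial_iV)^2)=\pi(\partial_{ii}V)\le\beta$ and $\pi(|\nabla V|^4)\le(d+2)\beta\,\pi(|\nabla V|^2)$. It also gives $d=\pi(x\cdot\nabla V)\le R\sqrt{\beta d}$ and $1=\mathrm{Cov}(x_1,\partial_1V)\le\sqrt{\beta\,\mathrm{Var}(x_1)}$. These prove the first three claims.

For the last two, note that $\nabla V_t$ and $\partial_tV_t$ have mean zero under $\pi_t$. Compare their values at $x$ and at $X\sim\pi_t$ using Assumption 1, and take expectations. ∎

**Lemma 2.** Let $\ell\ge1$, and take all norms under a probability density $\pi$.

(a) $\big\||m|F\big\|_2^2\le C\ell\,\|m\|_{\rm sg}^2\big(\|F\|_2^2+e^{-8\ell}\|F\|_\infty^2\big)$.

(b) If $p'$ is the exponent conjugate to $p=3\ell$, then $\|w\|_{2p'}\le e\,(\|w\|_2+e^{-\ell}\|w\|_3)$.

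(c) Let $\mathcal F(\pi)=\{\varphi\in C_c^\infty:\|\varphi\|_2\le1,\ \|\varphi\|_\infty\le e^{3\ell}\}$. Then
$$\|w\|_2\le\sup_{\varphi\in\mathcal F(\pi)}\pi(w\varphi)+e^{-\ell}\|w\|_3 .$$

*Proof.* We use $x^{1-1/q}y^{1/q}\le e^j(x+e^{-jq}y)$, valid for $x,y,j\ge0$ and $q\ge1$.

For (a), Hölder's inequality with $q=4\ell$ bounds the left side by $\|m\|_{2q}^2\|F^2\|_1^{1-1/q}\|F^2\|_\infty^{1/q}$. Take $j=2$.

For (b), interpolation gives $\|w\|_{2p'}\le\|w\|_2^{1-1/\ell}\|w\|_3^{1/\ell}$. Take $j=1$.

For (c), we may assume $a:=\|w\|_2>e^{-\ell}\|w\|_3$. The function $\varphi=a^{-1}w\mathbf 1_{\{|w|\le ae^{3\ell}\}}$ satisfies
$$\pi(w\varphi)\ge a-a^{-2}e^{-3\ell}\|w\|_3^3\ge a-e^{-\ell}\|w\|_3,$$
and it is an $L^2$ limit of elements of $\mathcal F(\pi)$. ∎

**Lemma 3.** Let $p\ge1$ and $a\le1/(2p)$. Let $(\theta_s)_{s\le\tau}$ be progressively measurable with $\|\theta_s\|_{\rm sg}\le a/\sqrt\tau$. Then the stochastic exponential of $\int\theta\cdot dW$ is a martingale, and its terminal value $Z$ satisfies $\|Z^{\pm1}\|_p\le2$ and $\|\log Z\|_8\le Ca$.

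*Proof.* Put $A=\int_0^\tau|\theta_s|^2ds$. Jensen's inequality in $s$ gives $\mathbb Ee^{A/a^2}\le2$, so Novikov's condition holds. Cauchy–Schwarz against the stochastic exponential of $\pm2p\int\theta\cdot dW$ gives
$$\mathbb EZ^{\pm p}\le\big(\mathbb Ee^{(2p^2+p)A}\big)^{1/2}\le\sqrt2 .$$
The last claim follows from the Burkholder–Davis–Gundy inequality and $\|A\|_8\le Ca^2$. ∎

## C Bounding the Potential without a Poincaré Inequality

*Proof of Proposition 1.* Normalize $\|\nabla\psi(X)\|_{\rm sg}=1$. Let $X,Y\sim\pi$ be independent, and put $Z_\theta=X+\theta(Y-X)$. A Sobolev function is absolutely continuous on almost every segment. By Cauchy–Schwarz and symmetry,
$$\mathrm{Var}_\pi(\psi)=\tfrac12\mathbb E(\psi(X)-\psi(Y))^2\le\int_0^{1/2}\mathbb E\big[|X-Y|^2|\nabla\psi(Z_\theta)|^2\big]d\theta .$$

Define $U=|\nabla V(X)||X-Y|+\beta|X-Y|^2+d$. Taylor's formula gives $\pi(X)e^{-U}\le e^{-d}\pi(Z_\theta)$. For fixed $y$, the substitution $z=x+\theta(y-x)$ has $dx=(1-\theta)^{-d}dz\le2^d\,dz$. Therefore
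$$\mathbb E\,e^{|\nabla\psi(Z_\theta)|^2-U}\le(2/e)^d\,\pi\big(e^{|\nabla\psi|^2}\big)\le2 .$$
So the positive part of $|\nabla\psi(Z_\theta)|^2-U$ has $L^2$ norm at most $C$.

The first two bounds of Lemma 1 use only the present hypotheses. They give $\|U\|_2\le C(R\sqrt{\beta d}+\beta R^2+d)\le C\beta R^2$. By Cauchy–Schwarz, the integrand above is at most $CR^2(\|U\|_2+C)\le C\beta R^4$. ∎

## D Analysis of SALD and Velocity-Aware SALD

We work under the hypotheses of Theorem 1, adding those of Theorem 2 when the scheme (2) is involved. The constants $C$ do not depend on $C_0$. Set
$$\Psi=\sqrt\beta R^2M,\qquad h=\beta^{3/2}R\sqrt\eta .$$
The step-size condition then reads $h^2\ell r\le1/C_0$. We also have
$$3He^{-\ell}\le\min\{1,M\}/r.\tag{5}$$
Let $\hat X$ be the interpolation of (2), defined by $d\hat X_s=b_{s_k}(\hat X_{s_k})ds+\sqrt2\,dW_s$ on $[s_k,s_{k+1}]$.

### D.1 A Rough Bound

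**Lemma 4.** If $\mu_s$ is the law of $X_s$ or of $\hat X_s$, then $\|\mu_s/\tilde\pi_s-1\|_{L^3(\tilde\pi_s)}\le3H$. If $\rho_0=\pi_0$, then also $\tilde\pi_s(\tilde\pi_s/\mu_s)\le2$.

*Proof.* By (3), $\tilde\pi_s$ solves the Fokker–Planck equation with drift $b_s+m_{s/r}/r$. By (F4), there is a process $Y$ with this drift and with $Y_s\sim\tilde\pi_s$.

To turn $Y$ into (1), use the Girsanov drift $\sqrt2\,\theta_s=-m_{s/r}(Y_s)/r$. To turn it into $\hat X$, add $b_{s_k}(Y_{s_k})-b_s(Y_s)$ to this drift.

The field $b_s$ is $2\beta$-Lipschitz, and $|\partial_sb_s|\le2\beta(1+|x|)/r$. Using Lemma 1, $M\le r$ and $\beta\eta\le1$, we get
$$\|Y_s-Y_{s_k}\|_{\rm sg}\le C\big(\eta\beta R+\sqrt{\eta d}\big)\le Ch/\beta,\qquad\|b_{s_k}(Y_{s_k})-b_s(Y_s)\|_{\rm sg}\le Ch.\tag{6}$$
So Lemma 3 applies with $\tau=r$ and $p=12$, since $M/\sqrt r$ and $h\sqrt r$ are at most $C_0^{-1/2}$.

By Girsanov's theorem and uniqueness in law for (1) and (2),
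$$\frac{\mu_s}{\tilde\pi_s}(Y_s)=\mathbb E\Big[\frac{\rho_0}{\pi_0}(Y_0)\,Z\ \Big|\ Y_s\Big].$$
The $L^3$ norm of the right side is at most $H\|Z\|_{12}\le2H$. This gives the first claim, since $H\ge1$. The second follows from Jensen's inequality and $\mathbb EZ^{-1}\le2$. ∎

### D.2 Estimates for the Backward Equation

Let $\Gamma(s)=\vartheta\int_0^sC^{\rm PI}_{s'/r}\,ds'$, where $\vartheta\in(0,1]$ is chosen so that $\Gamma(r)=\min\{r\Lambda,2\ell\}$. Write $\|\cdot\|_s$ for the norm of $L^2(\tilde\pi_s)$.

Fix $S\in(0,r]$ and $\varphi\in\mathcal F(\tilde\pi_S)$. Put $S_-=\max\{S-1/r,0\}$ and $g_s(x)=\mathbb E[\varphi(X_S)\mid X_s=x]$. Then
$$\partial_sg=-L_sg-r^{-1}c\cdot\nabla g,\qquad g_S=\varphi .\tag{7}$$

The function $g$ is smooth and bounded, and $\nabla g$ is bounded because $b$ is Lipschitz. Each $\partial_ig$ solves (7) with the bounded source $-\partial_ib\cdot\nabla g$, so Duhamel's formula and (F3) show that $\nabla^2g$ is bounded too. These qualitative bounds justify the identities below: insert a spatial cutoff, integrate by parts, and remove the cutoff by dominated convergence.

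**Lemma 5.** We have
$$e^{\Gamma(S)}\mathrm{Var}_{\pi_0}(g_0)+\int_0^Se^{\Gamma(S)-\Gamma(s)}\|\nabla g_s\|_s^2\,ds\le C,\tag{8}$$
$$\int_0^{S_-}\|L_sg_s\|_s\,ds\le C\sqrt B.\tag{9}$$

*Proof.* By (3),
$$\tfrac d{ds}\tilde\pi_s(F_s)=\tilde\pi_s\big(\partial_sF+r^{-1}(c+m)\cdot\nabla F\big).\tag{10}$$
Put $v(s)=\mathrm{Var}_{\tilde\pi_s}(g_s)$, $\mathcal E(s)=\|\nabla g_s\|_s^2$, $\bar g=\tilde\pi_s(g_s)$ and $\delta=e^{-2\ell}$.

*Proof of (8).* Equations (7) and (10) give
$$v'=2\mathcal E+\frac2r\tilde\pi_s\big((g-\bar g)\,m\cdot\nabla g\big)\ge\frac32\mathcal E-\frac2{r^2}\big\||m|(g-\bar g)\big\|_s^2 .$$
Apply Lemma 2(a), using $|g|\le e^{3\ell}$ and $r\ge C_0M^2\ell$. Since $\mathcal E\ge\Gamma'v$, we obtain
$$v'\ge\tfrac12\mathcal E+\Gamma'v-(v+\delta)/r .$$
Multiply by $e^{\Gamma(S)-\Gamma(s)+s/r}$ and integrate over $[0,S]$. As $v(S)\le1$ and $\delta e^{\Gamma(S)}\le1$, this gives (8).

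*Proof of (9).* Take $F=|\nabla g|^2$ in (10). The terms $c^\top\nabla^2g\nabla g$ cancel, leaving
$$\mathcal E'=2\|L_sg\|_s^2-\frac2r\tilde\pi_s(\nabla g^\top\nabla c\,\nabla g)+\frac2r\tilde\pi_s(m^\top\nabla^2g\,\nabla g).$$
The last term is at least $-r^{-1}\big(\|\nabla^2g\|_s^2+\||m|\nabla g\|_s^2\big)$. By (F3) and the Markov property,
$$\|\nabla g_s\|_\infty^2\le Ce^{6\ell}\big(\beta+(S-s)^{-1}\big).$$
Hence (F1) and Lemma 2(a) give
$$\|L_sg\|_s^2\le\mathcal E'+\frac{CB}r\Big(\mathcal E+\delta\beta+\frac\delta{S-s}\Big).$$

Multiply by $\lambda(s)=\min\{S-s,r/B\}$ and integrate. Since $\lambda(S)=0$ and $|\lambda'|\le1$, integration by parts gives $\int\lambda\mathcal E'\le\int\mathcal E$. Thus
$$\int_0^S\lambda\,\|L_sg\|_s^2\,ds\le C\Big(\int_0^S\mathcal E\,ds+\delta\beta r+\delta B\Big)\le C,$$
where we used (8), $\delta\le1/(\beta r)$ and $B\le r$. Finally, $\int_0^{S_-}\lambda^{-1}ds\le B+2\log r\le3B$, and Cauchy–Schwarz gives (9). ∎

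### D.3 Analysis of Continuous-Time VA-SALD

*Proof of Theorem 1.* Let $e_0=\chi^2(\rho_0\|\pi_0)^{1/2}$. By (7) and (10),
$$\rho_0(g_0)-\tilde\pi_S(\varphi)=(\rho_0-\pi_0)(g_0)-\frac1r\int_0^S\tilde\pi_s(m\cdot\nabla g_s)\,ds .$$
By (8), the first term is at most $Ce^{-\Gamma(S)/2}e_0$ in absolute value.

Normalize $\psi_t$ to have mean zero under $\pi_t$. Proposition 1 gives
$$|\tilde\pi_s(m\cdot\nabla g_s)|=|\tilde\pi_s(\psi\,L_sg_s)|\le C\Psi\|L_sg_s\|_s .$$
By (9), the integral over $[0,S_-]$ is at most $C\Psi\sqrt B$. By (8), the integral over $[S_-,S]$ is at most $M\int_{S_-}^S\|\nabla g_s\|_s\,ds\le CM\le C\Psi$. Therefore
$$|\rho_0(g_0)-\tilde\pi_S(\varphi)|\le C\big(e^{-\Gamma(S)/2}e_0+\Psi\sqrt B/r\big).\tag{11}$$

Take $S=r$, so that $\rho_0(g_0)=\rho_r(\varphi)$. By Lemma 2(c), Lemma 4 and (5), $\chi^2(\rho_r\|\pi_1)^{1/2}$ is at most the right side of (11) plus $M/r$. If $\Gamma(r)=r\Lambda$, this is the claim. Otherwise $\Gamma(r)=2\ell$, and $e^{-\Gamma(r)/2}e_0\le He^{-\ell}\le M/r$ is absorbed in the second term. ∎

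### D.4 Analysis of Discrete-Time VA-SALD

We first show that, at equilibrium, freezing the drift produces a gradient error up to order $u^{3/2}$.

**Lemma 6.** Let $\pi=\pi_t$, use the notation of (F1) and (F2), and let $u\le1/\beta$. For $g$ as in (F1), the quantity $J=\langle(I-P_u)\nabla V,\nabla g\rangle_\pi$ satisfies both
$$|J|\le\beta\sqrt{ud}\,\|\nabla g\|\qquad\text{and}\qquad|J|\le2u\beta d\,\|Lg\|+2u^{3/2}\beta^2\sqrt d\,\|\nabla g\| .$$

*Proof.* The spectral theorem and the inequality $(1-e^{-x})^2\le x$ give
$$\|(I-P_v)\nabla V\|^2\le v\|\nabla^2V\|^2\le v\beta^2d .$$
This proves the first bound.

Duhamel's formula reads $P_u=\vec P_u+\int_0^u\vec P_{u-v}(\nabla^2V)P_v\,dv$. Apply it to $\nabla V$, and use (F2) and $\nabla^2V\,\nabla V=\frac12\nabla|\nabla V|^2$. This gives $(I-P_u)\nabla V=\nabla\phi-\mathcal R$, where
$$\phi=V-P_uV-\frac12\int_0^uP_v|\nabla V|^2dv=\int_0^uP_v\Big(\frac12|\nabla V|^2-\Delta V\Big)dv,$$
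$$\mathcal R=\int_0^u\vec P_{u-v}(\nabla^2V)(P_v-I)\nabla V\,dv .$$
Lemma 1 gives $\|\phi\|\le2u\beta d$. Also $\|\mathcal R\|\le e\beta^2\sqrt d\int_0^u\sqrt v\,dv\le2u^{3/2}\beta^2\sqrt d$. The second bound follows from $\langle\nabla\phi,\nabla g\rangle=-\langle\phi,Lg\rangle$. ∎

Next we transfer this estimate to the actual law of the chain. Let $w_k=\rho^\eta_k/\tilde\pi_{s_k}-1$ and $e_k=\|w_k\|_{s_k}$. For $s\in(s_k,s_{k+1}]$, define
$$I_s=\mathbb E\big[(b_{s_k}(\hat X_{s_k})-b_s(\hat X_s))\cdot\nabla g_s(\hat X_s)\big].$$
Let $J_s$ be the quantity in Lemma 6 for $\pi=\tilde\pi_s$, $u=s-s_k$ and $g=g_s$.

**Lemma 7.** $|I_s-J_s|\le Ch\sqrt\ell\,(e_k+1/r)\,\|\nabla g_s\|_s$.

*Proof.* Write $V=V_{s/r}$, and let $(Y_v)_{v\le u}$ be the stationary Langevin diffusion for $\tilde\pi_s$. As in (6), $\|Y_v-Y_0\|_{\rm sg}\le Ch/\beta$. Decompose
$$G:=b_{s_k}(Y_0)-b_s(Y_u)=\nabla V(Y_u)-\nabla V(Y_0)+G',$$
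where $G'=(b_{s_k}-b_s)(Y_0)+r^{-1}\big(c_{s/r}(Y_0)-c_{s/r}(Y_u)\big)$. Then $\|G\|_{\rm sg}\le Ch$ and $\|G'\|_2\le Ch/r$. By reversibility,
$$J_s=\mathbb E[(G-G')\cdot\nabla g_s(Y_u)].$$

*Change of measure.* Let $Z$ be the Girsanov density for $\sqrt2\,\theta_v=b_{s_k}(Y_0)+\nabla V(Y_v)$. Since $\|\theta_v\|_{\rm sg}\le C(h+\beta R/r)$, Lemma 3 applies with $p=16\ell$ and
$$a=C\sqrt\eta\,(h+\beta R/r)\le C(h^2+h/r)\le C/r .$$
Let $Q=(\tilde\pi_{s_k}/\tilde\pi_s)(Y_0)$. Lemma 1 and $\eta\beta R^2\le1$ give $|\log Q|\le Cr^{-1}(1+|Y_0|^2/R^2)$. As $r\ge C_0\ell$, this implies $\|Q\|_{16\ell}\le2$. So $D=QZ$ satisfies
$$\|D\|_{8\ell}\le4,\qquad\|D-1\|_4\le\|\log D\|_8\,\|1+D\|_8\le C/r .$$

Under the weight $D$, the process $Y$ is an Euler step started from $\tilde\pi_{s_k}$. Hence
$$I_s=\mathbb E\big[(1+w_k(Y_0))\,D\,G\cdot\nabla g_s(Y_u)\big].$$
By Cauchy–Schwarz,
$$|I_s-J_s|\le\big(\|G'\|_2+\|(D-1)G\|_2+\|w_k(Y_0)DG\|_2\big)\|\nabla g_s\|_s .$$
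The first two norms are at most $Ch/r$.

*The third norm.* Take $p=3\ell$, so that $2p+2\le8\ell$. Hölder's inequality gives
$$\mathbb E[w_k^2D^2|G|^2]\le\big(\mathbb E[|w_k|^{2p'}D]\big)^{1/p'}\,\|D\|_{2p+2}^{1+1/p}\,\|G\|_{4p}^2\le C\ell h^2\,\|w_k\|^2_{L^{2p'}(\tilde\pi_{s_k})}.$$
By Lemma 2(b), Lemma 4 and (5), the last norm is at most $e\,(e_k+1/r)$. ∎

*Proof of Theorem 2.* Take $S=s_n$ with $1\le n\le K$. Itô's formula and (7) give
$$\rho_n^\eta(\varphi)=\rho_0(g_0)+\int_0^SI_s\,ds .$$
Use the second bound of Lemma 6 on $[0,S_-]$ and the first on $[S_-,S]$. With Lemma 5 and $d\le\beta R^2$, this yields
$$\int_0^S|J_s|\,ds\le C\big(h^2\sqrt B+h^3\sqrt r+h/\sqrt r\big)\le C\sqrt B/r .$$
Combine this with (11) and Lemmas 2(c), 4 and 7. For an absolute constant $C_1\ge1$, we obtain
$$e_n\le\frac{a_n}2+Ch\sqrt\ell\,\sup_\varphi\sum_{k<n}\int_{s_k}^{s_{k+1}}(e_k+1/r)\,\|\nabla g_s\|_s\,ds,\tag{12}$$
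where
$$a_n=2C_1\Big(e^{-\Gamma(s_n)/2}e_0+(1+\Psi)\sqrt B/r\Big).$$

We prove $e_n\le a_n$ by induction. The case $n=0$ is clear. Suppose that $e_k\le a_k$ for all $k<n$. Since $\eta\,\Gamma'\le\beta\eta\le1$, for $s\in[s_k,s_{k+1}]$ we have
$$e_k+1/r\le2a_k\le4e^{(\Gamma(S)-\Gamma(s))/2}a_n .$$
By Cauchy–Schwarz and (8), the last term of (12) is at most $Ch\sqrt{\ell r}\,a_n$. This is at most $a_n/2$ when $C_0$ is large, which completes the induction.

The bound $e_K\le a_K$ is the claim, with the case $\Gamma(r)=2\ell$ handled as in Theorem 1. ∎

**Forward KL divergence.** Let $\rho_0=\pi_0$, $w=w_K$ and $A=\{w<-1/2\}$, so that $\pi_1(A)\le4e_K^2$. Outside $A$, we have $w-\log(1+w)\le w^2$. On $A$, apply Jensen's inequality and the second claim of Lemma 4. This gives
$$\mathrm{KL}(\pi_1\|\rho_K^\eta)=\pi_1\big(w-\log(1+w)\big)\le e_K^2+\pi_1(A)\log\frac2{\pi_1(A)}\le Ce_K^2\log(e+e_K^{-1}).$$

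## E Proofs of the Lower Bounds

### E.1 The Translating Gaussian

*Proof of Proposition 2.* The recursion (2) is linear, and $\rho_K^\eta=\mathcal N(1-x,1+y)$ with
$$x=\frac1K\sum_{j<K}(1-\eta)^j,\qquad y=\eta^2\sum_{j<K}(1-\eta)^{2j}.$$
The KL divergence is $\frac12(x^2+y-\log(1+y))$, so $|x|,y\le C\varepsilon$. Since $y\ge\eta^2$, we have $\eta<1$.

Then $x\ge(1-e^{-r})/r$, which forces $r\ge1/(C\varepsilon)$. Next, $y\ge\eta(1-e^{-2r})/2$ forces $\eta\le C\varepsilon$. Thus $K=r/\eta\ge1/(C\varepsilon^2)$. ∎

### E.2 Proof of Theorem 3

We wind an exponentially long tube inside a ball of polynomial radius and move mass along it at unit speed. The potential of this motion differs greatly between neighboring strands. The walls between strands have so little mass that no fixed moment detects this.

**Step 1: the tube.** Identify $\mathbb R^{2n}$ with $\mathbb C^n$. Let $a^2=\sum_{j<n}4^{-j}\in[1,4/3]$, and define
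$$\gamma(\tau)=n\big(e^{i\tau/(2^jan)}\big)_{j=0}^{n-1},\qquad\omega=(2^{n-1}an)^{-1}.$$
This closed curve has unit speed and period $2\pi/\omega$. It satisfies $|\gamma|=n^{3/2}$ and $|\gamma^{(k)}|\le n^{1-k}$ for $k\ge1$.

If $\tau$ and $\tau'$ are at circular distance $l$, then
$$|\gamma(\tau)-\gamma(\tau')|\ge\min\{l/2,\,n\}.\tag{13}$$
To see this, use coordinate $0$ when $l/(an)\le\pi$. Otherwise use the coordinate $j$ for which $l/(2^jan)\in(\pi/2,\pi]$.

Let $x$ lie within distance $n/20$ of the curve, let $\gamma(\tau_0)$ be a nearest point, and put $F(\tau)=\frac12|x-\gamma(\tau)|^2$. For $|\tau-\tau_0|\le0.4n$, we have $F''\in[\frac12,\frac32]$. For all other $\tau$, (13) gives $F(\tau)\ge F(\tau_0)+n^2/100$. So the nearest point $\gamma(\tau(x))$ is unique and depends smoothly on $x$.

Put $y=x-\gamma(\tau(x))$ and $J=1-y\cdot\gamma''\in[0.95,1.05]$. Differentiating $y\cdot\gamma'=0$ gives
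$$\nabla\tau=\gamma'/J,\qquad\nabla|y|^2=2y .$$
The first two derivatives of $\tau$, $y$ and $J$ have operator norm at most $C$.

Let $\nu$ be the density of $\gamma(U)+Z$, where $U$ is uniform over a period and $Z$ is an independent standard Gaussian. Let $\zeta\in[0,1]$ be a fixed smooth function of $|y|^2/n^2$ that equals $1$ on $\mathcal T=\{|y|\le n/40\}$ and vanishes for $|y|\ge n/30$. Extend it by zero.

The bounds on $F$ give $\int e^{-F}d\tau\asymp e^{-|y|^2/2}$ for large $n$. Hence
$$\kappa:=\omega(2\pi)^{-n}\zeta\,e^{-|y|^2/2}\asymp\zeta\nu .$$
Gaussian concentration gives $\nu(\mathcal T^c)\le e^{-n^2/C}$.

**Step 2: the path.** Define
$$\pi_t=\frac1{\mathcal Z}\Big[\kappa\Big(J+\frac{t\,\omega\cos(\omega\tau)}J\Big)+(1-\zeta)\nu\Big].$$
Since $\nabla\kappa$ is parallel to $y$ and $\gamma''\cdot\gamma'=0$, we have
$$\nabla\cdot\big(\kappa\sin(\omega\tau)\gamma'\big)=\kappa\,\omega\cos(\omega\tau)/J .$$
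So the normalizer $\mathcal Z\asymp1$ does not depend on $t$, and
$$u_t=-\frac{\kappa\sin(\omega\tau)\,\gamma'}{\mathcal Z\,\pi_t}$$
is a velocity field for the path. As $\pi_t\asymp\nu$, we get $|u_t|\le C$, which is item 2. Likewise, $q_t:=\partial_t\log\pi_t$ satisfies $|q_t|\le C\omega$.

For item 1, use
$$\nabla\log\nu=\mathbb E[\gamma(U)\mid x]-x,\qquad\nabla^2\log\nu=\mathrm{Cov}(\gamma(U)\mid x)-I .$$
Thus $\|\nabla^2\log\nu\|_{\rm op}\le1+n^3$ everywhere, and $|\nabla\log\nu|\le Cn^{3/2}$ on the support of $\zeta$. The ratio $\pi_t/\nu\asymp1$ is constant outside that support. By the chain rule, its gradient and the time derivative of its gradient are $O(n^{3/2})$, and its Hessian is $O(n^3)$. This gives Assumption 1 with $\beta=Cn^3$ and $R=Cn^{3/2}$.

Finally, tensorize the Poincaré inequalities of the circle and the Gaussian, and use $\pi_t\asymp\nu$. This gives
$$\mathrm{Var}_{\pi_t}(G)\le C\omega^{-2}\pi_t(|\nabla G|^2)\quad\text{for all }G\in H^1(\pi_t).\tag{14}$$

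**Step 3: moments of the minimal velocity.** Fix $t$. Norms are taken under $\pi_t$, and $L$ and $P_u$ are its Langevin generator and semigroup. Put
$$f=\zeta\cos(\omega\tau),\qquad z=u_t-\nabla f/\omega .$$
On $\mathcal T$, we have $\nabla f/\omega=-\sin(\omega\tau)\gamma'/J$ and $u_t=-\sin(\omega\tau)\gamma'/(J+O(\omega))$. So on $\mathcal T$, both $|z|$ and $|\nabla f|$ are $O(\omega)$, and $|Lf|=O(n^{3/2}\omega)$. Outside $\mathcal T$, all three are at most $e^{Cn}$, while $\pi_t(\mathcal T^c)\le Ce^{-n^2/C}$. For $n$ large in terms of $p$, it follows that
$$\|z\|_p+\|\nabla f\|_p\le C\omega,\qquad\|Lf\|_p\le Cn^{3/2}\omega .\tag{15}$$

The minimal velocity is the orthogonal projection of $u_t$ onto gradients. By (14), it equals $m_t=\nabla f/\omega+\nabla\phi$, where $\phi\in H^1(\pi_t)$ has median zero and solves
$$\pi_t(\nabla\phi\cdot\nabla G)=\pi_t(z\cdot\nabla G)\quad\text{for all }G\in H^1(\pi_t).$$
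In particular, $L\phi=-q_t-Lf/\omega$, so $\|L\phi\|_p\le Cn^{3/2}$.

Let $T$ be $\phi$ truncated to $[-A,A]$, and take $G=T|T|^{p-2}$. The Cauchy–Schwarz and Hölder inequalities give
$$\pi_t(|T|^{p-2}|\nabla T|^2)\le\pi_t(|T|^{p-2}|z|^2)\le\|T\|_p^{p-2}\|z\|_p^2 .$$
The function $\mathrm{sgn}(T)|T|^{p/2}$ has median zero, so its second moment is at most twice its variance. By (14),
$$\|T\|_p^p\le Cp^2\omega^{-2}\|T\|_p^{p-2}\|z\|_p^2 .$$
Using (15) and letting $A\to\infty$ gives $\|\phi\|_p\le Cp$.

By (F3), $\|\nabla P_uG\|_p\le Cu^{-1/2}\|G\|_p$ for $u\le1/\beta$. Apply this to the identity $\phi=P_{1/\beta}\phi-\int_0^{1/\beta}P_uL\phi\,du$ to get
$$\|\nabla\phi\|_p\le C\big(\beta^{1/2}\|\phi\|_p+\beta^{-1/2}\|L\phi\|_p\big)\le Cpn^{3/2}.$$
Together with (15), this proves item 3.

**Step 4: the error.** The rotations that slide $\gamma$ along itself preserve $\nu$ and $\mathcal T$, and they shift $\tau$. So $\tau$ is uniform under $\nu$ conditioned on $\mathcal T$. Hence, for an absolute constant $a_0>0$,
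$$\pi_1(f)-\pi_0(f)=\frac\omega{\mathcal Z}\int\frac{\kappa\,\zeta\cos^2(\omega\tau)}J\,dx\ge a_0\,\omega .\tag{16}$$

Let $t(s)$ be the schedule, put $\tilde\pi_s=\pi_{t(s)}$, and let $g_s(x)=\mathbb E[f(X_r)\mid X_s=x]$. Then $|g_s|\le1$, and (15) gives
$$\frac d{ds}\|g_s-f\|_s^2=2\tilde\pi_s\big(\nabla(g-f)\cdot\nabla g\big)+\dot t\,\tilde\pi_s\big(q\,(g-f)^2\big)\ge-\tfrac12\|\nabla f\|_s^2-C\omega\dot t\ge-C(\omega^2+\omega\dot t).$$
Since $g_r=f$, we get $\|g_s-f\|_s^2\le C(r\omega^2+\omega)$ for all $s$. Using $\rho_r(f)=\pi_0(g_0)$, $|q|\le C\omega$ and (16),
$$\pi_1(f)-\rho_r(f)=\int_0^r\dot t\,\tilde\pi_s(q\,g_s)\,ds\ge a_0\omega-C\omega\sqrt{r\omega^2+\omega}.$$

Choose $r=a_1\omega^{-2}$ with $a_1$ a small absolute constant. For large $n$, we then have $r\ge2^n$, and the right side is at least $a_0\omega/2$. Since $|f|\le1$, Pinsker's inequality bounds both KL divergences below by $a_0^2\omega^2/8=a_0^2a_1/(8r)$. This is item 4. ∎
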